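# The Value of Target Data for Externally Valid Policy Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a policymaker who guards against Wasserstein shifts away from an experimental population gains by observing the target population before choosing a treatment policy. A *census* reveals the distribution of characteristics, and a *baseline survey* also reveals untreated outcomes. We first prove an exact identity: in every population, learning that the distribution of characteristics has not changed yields the same optimal guarantee as doubling the norm on characteristics. A census therefore cannot be relied on to do more than halve the radius. We then show that a survey overturns the known ordering of couplings of the potential outcomes. Rank reversal, otherwise the worst case, can become the best case, and conditional independence takes its place. Finally, we find the sharp leading term of the optimal guarantee for small radii. When the coupling is unknown, a census is worth a factor of two in the radius, and in symmetric designs a survey is worth a factor of eight.

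## 1 Introduction

Treatment policies are often estimated in one population and applied in another. The policymaker rarely has experimental evidence from the second population, but she usually knows something about it. A census gives the distribution of individual characteristics. Because the program has not yet started, a baseline survey can also give their joint distribution with untreated outcomes. We ask how much protection against distribution shifts each source provides.

More formally, let $P$ be the experimental distribution of characteristics and potential outcomes $(X,Y_0,Y_1)$. As in Manski (2004) and Kitagawa and Tetenov (2018), a policy $\tau$ maps characteristics into $\{0,1\}$, and its welfare in a population $Q$ is $\mathrm W(\tau;Q)=\mathbb E_Q[Y_{\tau(X)}]$. Adjaho and Christensen (2022), henceforth AC, rank policies by *robust welfare*,
$$
\mathrm{RW}(\tau;P,\varepsilon)=\inf\{\mathrm W(\tau;Q): d_W(P,Q)\le\varepsilon\},
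$$
where $d_W$ is Wasserstein distance. Target data enter their analysis as a way to calibrate $\varepsilon$ (their Remark 2.2), and as weights when only outcomes can shift (their Appendix D). We instead require every candidate $Q$ to agree with the data. We then compare the best attainable guarantees with and without this requirement.

Section 3 studies a census. One might expect that confirming an unchanged distribution of characteristics would remove most of the cost of shifts in characteristics. Proposition 3.1 shows that it is exactly as good as doubling the price nature pays for them. The identity needs only first moments. It is a property of optimal guarantees and fails for individual policies.

Section 4 studies a survey. AC show that robust welfare depends on the unidentified coupling of $Y_0$ and $Y_1$, with sharp bounds attained under perfect positive and perfect negative dependence. These are no longer bounds once a survey is imposed. Both can be best cases, while the worst case involves conditional independence.

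Section 5 values the data before they are seen, allowing the policy to respond to whatever they show. The optimal loss from robustness is of order $\sqrt\varepsilon$. We find its exact constant with no data, with a census and with a survey, both when the coupling is known and when it is not. In each case the constant is determined by the variance of treatment effects that the observed variables leave unexplained along the treatment frontier.

**Related Literature.** The closest formulation is that of Frogner, Claici, Chien and Solomon (2021), who intersect a Wasserstein ball with a constraint on the feature marginal. They prove strong duality and document improvements empirically. Our Proposition 2.1 is a duality result of the same kind and serves as a tool. Our contribution is to determine the size of the improvement.

Kido (2022) also takes the target distribution of characteristics as known, but places a separate ball around each conditional outcome distribution. Individuals then cannot be exchanged across the frontier, which is the mechanism behind our results. Fan, Park and Xu (2023) handle the unknown coupling by placing a ball around each experimental arm. Using untreated outcomes in the target to aid extrapolation is the idea of Gechter (2024), who bounds average effects. Dependence between potential outcomes is helpful in his setting too.

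Bartl, Drapeau, Obłój and Wiesel (2021) derive small-radius expansions for smooth objectives, and Sauldubois and Touzi (2024) add marginal constraints. Those expansions are linear in the radius and do not cover the discontinuous objectives generated by treatment policies. Weighted perimeters also arise as limits in adversarial classification without marginal constraints (Bungert and Stinson, 2024). Our lower bound on the loss adapts a change-of-variables argument from the theory of phase transitions (Modica, 1987).

## 2 Neighborhoods with Target Data

### 2.1 Definition

Characteristics take values in a closed convex set $\mathcal X\subseteq\mathbb R^d$ with norm $\|\cdot\|$, and outcomes may take any real value. We assume $P$ has finite first moments and write $\Delta=Y_1-Y_0$. Suprema over $\tau$ range over all Borel maps $\mathcal X\to\{0,1\}$. As in AC, policies are not randomized.

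The distance $d_W$ has order one and ground metric $\|x-\tilde x\|+|y_0-\tilde y_0|+|y_1-\tilde y_1|$. Proposition 4.1 of AC states that
$$
\mathrm{RW}(\tau;P,\varepsilon)=\sup_{\eta\ge1}\ \mathbb E_P\big[\min\{Y_0+\eta h_0(X;\tau),\,Y_1+\eta h_1(X;\tau)\}\big]-\eta\varepsilon, \tag{1}
$$
where $h_k(x;\tau)$ is the distance from $x$ to $\{\tau=k\}$, equal to $+\infty$ if that set is empty.

Let $Z$ denote the variables observed in the target: $Z=X$ for a census and $Z=(X,Y_0)$ for a survey. Write $|z-\tilde z|$ for the corresponding part of the ground metric. If the data show that $Z$ has distribution $\nu$, the guarantee of $\tau$ is
$$
\mathrm{RW}_\nu(\tau;P,\varepsilon)=\inf\{\mathrm W(\tau;Q): d_W(P,Q)\le\varepsilon,\ Q_Z=\nu\}.
$$
The *observed shift* is $\varepsilon_0=d_W(P_Z,\nu)$. The constraint set is nonempty exactly when $\varepsilon_0\le\varepsilon$, which we assume throughout.

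An experiment identifies only the laws of $(X,Y_0)$ and $(X,Y_1)$. Let $\mathcal P$ be the set of populations that share these laws with $P$. It contains $P^+$, $P^-$ and $P^\perp$, under which the potential outcomes are, given $X$, perfectly positively dependent, perfectly negatively dependent and independent. For convex $f$, the quantity $\mathbb E[f(\Delta)\mid X]$ is largest under $P^-$ and smallest under $P^+$ (see Fan and Park, 2010). AC deduce that
$$
\mathrm{RW}(\tau;P^-,\varepsilon)\le \mathrm{RW}(\tau;P,\varepsilon)\le \mathrm{RW}(\tau;P^+,\varepsilon). \tag{2}
$$

### 2.2 Robust Criteria

Write $\Delta=T-b(Z)$, where $T=\Delta$ and $b=0$ for a census, while $T=Y_1$ and $b(z)=y_0$ for a survey. Let $\rho_1(u)=\max\{u,0\}$ and $\rho_0(u)=\max\{-u,0\}$.

Call $(\eta,\phi_0,\phi_1)$ *admissible* if $\eta\ge1$ and $\phi_0,\phi_1$ are $\eta$-Lipschitz functions of $z$. Given such a triple and a policy, set
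$$
s=\phi_0-\phi_1,\qquad \psi(z)=\phi_{\tau(x)}(z)-(1-\tau(x))\,b(z),
$$
and
$$
D(\tau,\eta,\phi)=\mathrm W(\tau;P)-\mathbb E_P\big[\rho_{\tau(X)}(T-s(Z))\big]+\int\psi\,d(P_Z-\nu)-\eta\varepsilon. \tag{3}
$$

**Proposition 2.1.** *Fix a policy $\tau$.*

1. *$\mathrm{RW}_\nu(\tau;P,\varepsilon)\ge D(\tau,\eta,\phi)$ for every admissible triple.*
2. *Suppose $\varepsilon>\varepsilon_0$ and, for a survey, $\nu(\tau(X)=1)>0$. Then $\mathrm{RW}_\nu(\tau;P,\varepsilon)$ is the supremum of $D$ over admissible triples. In particular, for $\nu=P_Z$,*
$$
\mathrm{RW}_{P_Z}(\tau;P,\varepsilon)=\mathrm W(\tau;P)-\inf_{\eta\ge1,\ \mathrm{Lip}(s)\le2\eta}\Big\{\mathbb E_P\big[\rho_{\tau(X)}(T-s(Z))\big]+\eta\varepsilon\Big\}. \tag{4}
$$

Formula (4) expresses the cost of robustness as a penalized prediction error. The function $s$ predicts $T$ from the observed variables. A treated individual is costly if $T$ exceeds the prediction, and an untreated individual is costly if $T$ falls short of it. These are the individuals nature would like to exchange.

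## 3 Data on Characteristics

### 3.1 An Exact Identity

In this section $Z=X$. Let $\mathrm{RW}^{(2)}$ denote criterion (1) computed with the norm $2\|\cdot\|$:
$$
\mathrm{RW}^{(2)}(\tau;P,\varepsilon)=\sup_{\eta\ge1}\ \mathbb E_P\big[\min\{Y_0+2\eta h_0(X;\tau),\,Y_1+2\eta h_1(X;\tau)\}\big]-\eta\varepsilon .
$$
This criterion uses no target data.

**Proposition 3.1.** *Suppose $\varepsilon>\varepsilon_0$. Then*

1. *$\mathrm{RW}_\nu(\tau;P,\varepsilon)\ge \mathrm{RW}^{(2)}(\tau;P,\varepsilon+\varepsilon_0)$ for every policy $\tau$;*
2. *$\sup_\tau \mathrm{RW}_\nu(\tau;P,\varepsilon)\le\sup_\tau \mathrm{RW}^{(2)}(\tau;P,\varepsilon-\varepsilon_0)$.*

*In particular, for every $P$ and every $\varepsilon>0$,*
$$
\sup_\tau \mathrm{RW}_{P_X}(\tau;P,\varepsilon)=\sup_\tau \mathrm{RW}^{(2)}(\tau;P,\varepsilon), \tag{5}
$$
*and any policy attaining the right side also attains the left side.*

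Part 1 has a simple explanation when $\nu=P_X$. Whenever nature moves someone across the frontier, it must fill the vacancy, so it pays for the journey twice.

Part 2 is less expected. Replacements may be scarce or distant, so the constraint can raise nature's costs by far more than a factor of two. The proof shows that the policymaker could have obtained any such additional protection without the data, by relocating the frontier.

**Example 3.1.** Let $X=\pm1$ with equal probability, $Y_0=0$ and $Y_1=4X$. Consider $\tau_t(x)=\mathbb I[x>t]$ with $|t|<1$ and $\varepsilon\le1-|t|$. Exchanging individuals between the two points costs $4$ and lowers welfare by $8$ per unit of mass. Hence $\mathrm{RW}_{P_X}(\tau_t;P,\varepsilon)=2-2\varepsilon$. In contrast, $\mathrm{RW}^{(2)}(\tau_t;P,\varepsilon)=2-2\varepsilon/(1-|t|)$. The ratio of the two losses is unbounded as $t$ varies, but they agree at the best threshold, $t=0$. $\square$

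### 3.2 Implications

**Remark 3.1.** Doubling the norm is nearly the same as halving the radius. Indeed, $\mathrm{RW}^{(2)}(\tau;P,\varepsilon)$ is formula (1) at radius $\varepsilon/2$ with the multiplier restricted to $\eta\ge2$. Raising a multiplier from $[1,2]$ to $2$ costs at most $\varepsilon/2$, so
$$
0\le \mathrm{RW}(\tau;P,\varepsilon/2)-\mathrm{RW}^{(2)}(\tau;P,\varepsilon)\le\varepsilon/2. \tag{6}
$$
The difference is zero whenever the restriction does not bind.

**Remark 3.2.** Suppose $\nu=P_X$. By Proposition 3.1, the regret of any policy under $\mathrm{RW}_{P_X}$, relative to all policies, is at most its regret under $\mathrm{RW}^{(2)}$. No new estimator is therefore needed. One can use AC's empirical criterion with $h_0$ and $h_1$ doubled. Their consistency result for bounded $\mathcal X$ (their Proposition 4.2) allows an unrestricted policy class, so it carries over.

**Remark 3.3.** The harmful shifts can be invisible in standard summaries. Take any $Q$ feasible for $\nu=P_X$, and couple it optimally with $P$. Let individuals keep their new characteristics, but restore their original outcomes. The resulting population is still feasible, and welfare changes by at most $\varepsilon$. It shares with $P$ both the law of $X$ and the law of $(Y_0,Y_1)$, and so has the same average treatment effect.

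By (5) and (6), no policy can guarantee more than $\sup_\tau\mathrm{RW}(\tau;P,\varepsilon/2)+\varepsilon$ even against such populations alone. Section 5 shows that the loss is typically of order $\sqrt\varepsilon$, so the added $\varepsilon$ is of lower order. Stable means are thus weak evidence that a personalized policy will generalize.

## 4 Data on Characteristics and Untreated Outcomes

Now let $Z=(X,Y_0)$. The prediction problem in (4) becomes that of predicting $Y_1$ from $(X,Y_0)$. Strong dependence makes this easy, whatever its sign.

**Proposition 4.1.** *Suppose $Y_1=m(X,Y_0)$ almost surely, where $m$ is $\ell$-Lipschitz. Then for every $\tau$ and $\nu$,*
$$
\mathrm{RW}_\nu(\tau;P,\varepsilon)\ge\int\big[\tau(x)m(z)+(1-\tau(x))y_0\big]d\nu-\max\{1,\ell/2\}\,\varepsilon-\ell\varepsilon_0/2 .
$$
*If also $\ell\le2$, $\nu=P_Z$ and $P(\tau(X)=1)>0$, then*
$$
\mathrm{RW}_{P_Z}(\tau;P,\varepsilon)=\mathrm W(\tau;P)-\varepsilon=\max_{P'\in\mathcal P}\mathrm{RW}_{P_Z}(\tau;P',\varepsilon).
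$$

The next result describes the least favorable couplings.

**Proposition 4.2.** *Fix a policy $\tau$.*

1. *For every $\nu$, the infimum of $\mathrm{RW}_\nu(\tau;P',\varepsilon)$ over $P'\in\mathcal P$ is unchanged if we require $Y_0$ and $Y_1$ to be independent given $X$ and one binary latent variable.*
2. *Suppose every conditional quantile of $Y_0$ given $X=x$ is $\ell$-Lipschitz in $x$. Then for all $P'\in\mathcal P$,*
$$
\mathrm{RW}_{P_Z}(\tau;P',\varepsilon)\ge \mathrm{RW}_{P_Z}(\tau;P^\perp,(1+\ell)\varepsilon).
$$
*In particular, if $Y_0$ is independent of $X$ and $\nu=P_Z$, then $P^\perp$ is least favorable for every policy and every radius.*

**Example 4.1.** Let $X$ be uniform on $[-1,1]$, $Y_0=U_0$ and $Y_1=X+U_1$. Each $U_k$ is independent of $X$ and uniform with mean zero and variance $\sigma^2$. Under $P^\pm$ we have $Y_1=X\pm Y_0$.

Suppose the survey finds $\nu=P_Z$. By Proposition 4.1, both extreme couplings give the guarantee $\mathrm W(\tau;P)-\varepsilon$ to every policy that treats a positive mass. An analyst who checked only these two, as (2) suggests, would conclude that robust welfare is point identified and that the loss is $\varepsilon$. Yet under $P^\perp$ even the best policy loses $\sigma\sqrt{\varepsilon/2}$ to first order, by Proposition 5.1 below. $\square$

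## 5 The Value of Target Data

The decision to collect data is made before $\nu$ is known, but the policy is chosen afterwards. The best guarantee with no data is
$$
V_{\mathrm N}(\varepsilon)=\sup_\tau \mathrm{RW}(\tau;P,\varepsilon).
$$
With a census or a survey it is
$$
\inf_{\nu:\,d_W(P_Z,\nu)\le\varepsilon}\ \sup_\tau \mathrm{RW}_\nu(\tau;P,\varepsilon),
$$
which we denote by $V_{\mathrm C}(\varepsilon)$ and $V_{\mathrm S}(\varepsilon)$, respectively. Equations (5) and (6) give the distribution-free bounds
$$
V_{\mathrm N}(\varepsilon)\le V_{\mathrm C}(\varepsilon)\le V_{\mathrm N}(\varepsilon/2). \tag{7}
$$

We now determine all three values to first order. Let $\delta(x)=\mathbb E_P[\Delta\mid X=x]$ and $\mathrm W^*=\sup_\tau \mathrm W(\tau;P)$.

**Assumption 5.1.**

1. $\mathcal X=\mathbb R^d$ with the Euclidean norm, and $(X,Y_0,Y_1)$ is bounded under $P$.
2. There is an open set $G$ with nonempty $C^2$ boundary $\Gamma$ such that, almost surely, $\delta(X)>0$ if $X\in G$ and $\delta(X)<0$ otherwise.
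3. $(X,Y_0)$ has a bounded density $g$ with respect to the product of Lebesgue measure and a finite measure $\lambda$. For almost every $(\xi,y)\in\Gamma\times\mathbb R$, both $g(x,y)$ and the law of $Y_1$ given $(X,Y_0)=(x,y)$ are continuous in $x$ at $\xi$, the latter weakly.

Here $\Gamma\times\mathbb R$ carries the product of surface measure $d\xi$ and $\lambda$. When $d=1$, surface measure is counting measure. The assumption allows discrete or continuous outcomes. With $p(x)=\int g(x,y)\,d\lambda(y)$, define
$$
\Sigma_{\mathrm C}=\int_\Gamma \mathrm{Var}(\Delta\mid X=\xi)\,p(\xi)\,d\xi,\qquad
\Sigma_{\mathrm S}=\int_\Gamma \mathbb E\big[\mathrm{Var}(Y_1\mid X,Y_0)\mid X=\xi\big]\,p(\xi)\,d\xi .
$$

### 5.1 Known Coupling

**Proposition 5.1.** *Suppose Assumption 5.1 holds. Then as $\varepsilon\downarrow0$,*
$$
\frac{\mathrm W^*-V_{\mathrm N}(\varepsilon)}{\sqrt\varepsilon}\to\sqrt{2\Sigma_{\mathrm C}},\qquad
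\frac{\mathrm W^*-V_{\mathrm C}(\varepsilon)}{\sqrt\varepsilon}\to\sqrt{\Sigma_{\mathrm C}},\qquad
\frac{\mathrm W^*-V_{\mathrm S}(\varepsilon)}{\sqrt\varepsilon}\to\sqrt{\Sigma_{\mathrm S}}.
$$
*The last two limits are unchanged if $\nu$ is fixed at $P_Z$.*

Thus the factor of two in (7) is attained to first order whenever $\Sigma_{\mathrm C}>0$. Moreover, finding no shift is, to first order, the least favorable thing the policymaker can learn.

**Remark 5.1.** The policies that attain these limits are simple. The policymaker considers frontiers parallel to $\Gamma$, at distances of order $\sqrt\varepsilon$, and picks one at which the integral in (3) is not too negative. For a census, this integral measures bunching in the target population near the frontier. Nature cannot afford bunching near all the candidates at once. The proposition shows that no Borel policy, however irregular, improves on this procedure to first order.

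### 5.2 Unknown Coupling

Define $\underline V_{\mathrm N}$, $\underline V_{\mathrm C}$ and $\underline V_{\mathrm S}$ as above, but replace each policy's robust welfare by its infimum over $P'\in\mathcal P$. These guarantees need no assumption on the coupling. Let
$$
\Sigma^-=\int_\Gamma \mathrm{Var}_{P^-}(\Delta\mid X=\xi)\,p(\xi)\,d\xi,\qquad
\Sigma_1=\int_\Gamma \mathrm{Var}(Y_1\mid X=\xi)\,p(\xi)\,d\xi .
$$
Both are identified by the experiment.

**Proposition 5.2.** *Suppose Assumption 5.1 holds. Then as $\varepsilon\downarrow0$,*
$$
\frac{\mathrm W^*-\underline V_{\mathrm N}(\varepsilon)}{\sqrt\varepsilon}\to\sqrt{2\Sigma^-},\qquad
\frac{\mathrm W^*-\underline V_{\mathrm C}(\varepsilon)}{\sqrt\varepsilon}\to\sqrt{\Sigma^-},\qquad
\frac{\mathrm W^*-\underline V_{\mathrm S}(\varepsilon)}{\sqrt\varepsilon}\to\sqrt{\Sigma_1}.
$$
*The first two limits are those obtained under $P^-$, and the third is that obtained under $P^\perp$.*

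**Remark 5.2.** When $\Sigma_1>0$, a survey is equivalent, to first order, to dividing the radius by $2\Sigma^-/\Sigma_1$. Suppose the two outcomes have equal conditional variances on the frontier, as binary outcomes necessarily do. Their covariance under $P^-$ is nonpositive, so the factor lies between $4$ and $8$. It equals $8$ if the outcomes share a symmetric conditional law there.

The table reports the limits for Example 4.1, as multiples of $\sigma$.

| Target data | $P^+$ | $P^\perp$ | $P^-$ | Unknown coupling |
|---|---|---|---|---|
| None | $0$ | $\sqrt2$ | $2$ | $2$ |
| Census | $0$ | $1$ | $\sqrt2$ | $\sqrt2$ |
| Survey | $0$ | $1/\sqrt2$ | $0$ | $1/\sqrt2$ |

## 6 Conclusion

We have measured the value of two common kinds of target data. A census forces nature to replace each individual it moves, and so can be relied on at most to halve the radius. A baseline survey also removes the part of treatment effect heterogeneity that untreated outcomes explain. It changes which couplings a sensitivity analysis must examine. Our analysis concerns two treatments, deterministic policies and Wasserstein distance of order one, and it treats $\nu$ as known without sampling error.

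## Appendix A: Proofs

### A.1 Proofs for Section 2

**Proof of Proposition 2.1.** Let $(T_0,T_1)=(Y_0,Y_1)$ for a census and $(T_0,T_1)=(0,Y_1)$ for a survey. In both cases $T=T_1-T_0$, the ground metric is $|Z-\tilde Z|+\sum_k|T_k-\tilde T_k|$, and
$$
\mathrm W(\tau;Q)=\mathbb E_Q[T_{\tau(X)}]+\int(1-\tau)b\,dQ_Z .
$$
For each $j\in\{0,1\}$ we have $\min_k\{T_k+\phi_k\}=T_j+\phi_j-\rho_j(T-s)$. Taking $j=\tau(X)$ gives
$$
D=\mathbb E_P\big[\min_k\{T_k+\phi_k(Z)\}\big]-\int\phi_{\tau(x)}(z)\,d\nu+\int(1-\tau)b\,d\nu-\eta\varepsilon. \tag{8}
$$

*Part 1.* Couple $P$ optimally with a feasible $Q$, and mark the variables under $Q$ with tildes. With $j=\tau(\tilde X)$,
$$
\tilde T_j+\phi_j(\tilde Z)\ge\min_k\{T_k+\phi_k(Z)\}-|T_j-\tilde T_j|-\eta|Z-\tilde Z| .
$$
Take expectations and use $\eta\ge1$ and (8).

*Part 2.* Let $\pi$ range over couplings of $(Z,T_0,T_1)\sim P$ with $\tilde Z\sim\nu$, and put $c(\pi)=\mathbb E_\pi|Z-\tilde Z|$. If $c(\pi)\le\varepsilon$, nature can replace $Z$ by $\tilde Z$ and then lower $T_{\tau(\tilde X)}$ by $\varepsilon-c(\pi)$ on average. For a survey it does so by lowering $Y_1$ among the treated, who have positive mass. Therefore
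$$
\begin{aligned}
\mathrm{RW}_\nu(\tau;P,\varepsilon)-\int(1-\tau)b\,d\nu
&\le\inf_{\pi:\,c(\pi)\le\varepsilon}\big\{\mathbb E_\pi[T_{\tau(\tilde X)}]+c(\pi)-\varepsilon\big\}\\
&=\sup_{\eta\ge1}\inf_\pi\big\{\mathbb E_\pi[T_{\tau(\tilde X)}]+\eta c(\pi)-\eta\varepsilon\big\}.
\end{aligned}
$$
The equality is Lagrange duality with multiplier $\eta-1$ (Luenberger, 1969, Section 8.6). It applies because the objective and constraint are affine on a convex set, the value is finite, and $\varepsilon>\varepsilon_0$ gives a strictly feasible point.

Fix $\eta$. Up to a constant, the inner infimum is the cost of transporting $P$ to the law of $(\tilde Z,\tau(\tilde X))$ under the cost function
$$
C\big((z,t_0,t_1),(\tilde z,k)\big)=t_k-\min\{t_0,t_1\}+\eta|z-\tilde z| .
$$
This function is continuous and nonnegative. By Kantorovich duality (Villani, 2009, Theorem 5.10), the minimal cost is the supremum of $\mathbb E f+\mathbb E\tilde f$ over bounded continuous pairs satisfying $f(z,t_0,t_1)+\tilde f(\tilde z,k)\le C$. For any such pair, the functions
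$$
\phi_k(z)=\inf_{\tilde z}\{\eta|z-\tilde z|-\tilde f(\tilde z,k)\}
$$
are $\eta$-Lipschitz. They satisfy $\tilde f(\cdot,k)\le-\phi_k$ and $f\le\min_k\{t_k+\phi_k(z)\}-\min\{t_0,t_1\}$. By (8), $\mathrm{RW}_\nu\le\sup D$.

Finally, the integral in (3) vanishes when $\nu=P_Z$. The differences $s=\phi_0-\phi_1$ are exactly the $2\eta$-Lipschitz functions, since we may take $\phi_0=-\phi_1=s/2$. This gives (4). ∎

### A.2 Proofs for Section 3

**Proof of Proposition 3.1.** *Part 1.* If $\tau\equiv k$, the left side is at least $\mathbb E_P[Y_k]-\varepsilon$, and the right side equals $\mathbb E_P[Y_k]-\varepsilon-\varepsilon_0$.

Otherwise let $r=h_0-h_1$. We claim that $r$ is 1-Lipschitz. For two points with the same assignment, this is the Lipschitz property of a distance function. If $\tau(x)=1$ and $\tau(x')=0$, the segment joining them contains a point in the closure of both regions. Hence $0\le r(x)-r(x')=h_0(x)+h_1(x')\le\|x-x'\|$.

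Take $\phi_0=\eta r$ and $\phi_1=-\eta r$. Then $\phi_{\tau(x)}(x)=-\eta|r(x)|$ and $\phi_k+\eta|r|=2\eta h_k$. So (8) becomes
$$
D=\mathbb E_P\big[\min_k\{Y_k+2\eta h_k(X;\tau)\}\big]-\eta\int|r|\,d(P_X-\nu)-\eta\varepsilon .
$$
The integral is at most $\varepsilon_0$. Apply part 1 of Proposition 2.1 and take the supremum over $\eta$.

*Part 2.* Fix $\tau$ and an admissible triple. Put $\underline\phi=\min\{\phi_0,\phi_1\}$ and define a new policy $\tau'=\mathbb I[\phi_1<\phi_0]$. The function $\phi_k-\underline\phi$ is $2\eta$-Lipschitz and vanishes on $\{\tau'=k\}$. It is therefore at most $2\eta h_k(\cdot\,;\tau')$. Since $\phi_{\tau(x)}(x)\ge\underline\phi(x)$, equation (8) gives
$$
D(\tau,\eta,\phi)\le\mathbb E_P\big[\min_k\{Y_k+2\eta h_k(X;\tau')\}\big]+\int\underline\phi\,d(P_X-\nu)-\eta\varepsilon .
$$
The integral is at most $\eta\varepsilon_0$, because $\underline\phi$ is $\eta$-Lipschitz. Thus $D\le\mathrm{RW}^{(2)}(\tau';P,\varepsilon-\varepsilon_0)$, and part 2 of Proposition 2.1 yields the inequality.

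The remaining assertions follow by setting $\varepsilon_0=0$. ∎

### A.3 Proofs for Section 4

**Proof of Proposition 4.1.** Take $\phi_0=-\phi_1=m/2$ and $\eta=\max\{1,\ell/2\}$. Then (8) equals
$$
\int[\tau m+(1-\tau)y_0]\,d\nu+\tfrac12\int m\,d(P_Z-\nu)-\eta\varepsilon,
$$
which gives the first claim. Under the further conditions, this lower bound is $\mathrm W(\tau;P)-\varepsilon$. By (4), no coupling gives a larger value. ∎

**Proof of Proposition 4.2.** *Part 1.* Couple $P'\in\mathcal P$ optimally with any $Q$ that is feasible for it, and let $L=\tau(\tilde X)$. Keep $(X,Y_0,\tilde X,\tilde Y_0)$. Redraw $(Y_1,\tilde Y_1)$ from its conditional law given $(X,L)$, conditionally independently of the variables kept.

This preserves the laws of $(X,Y_0,\tilde X,\tilde Y_0)$ and $(X,L,Y_1,\tilde Y_1)$. It therefore preserves membership of $\mathcal P$, the marginal $\nu$, the transport cost, and target welfare $\mathbb E[L\tilde Y_1]+\mathbb E[(1-L)\tilde Y_0]$. After the redraw, $Y_0$ and $Y_1$ are independent given $(X,L)$.

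*Part 2.* If $P(\tau(X)=1)=0$, both sides equal $\mathbb E_P[Y_0]$. Otherwise (4) applies. Let $q(x,u)$ be the conditional quantile function of $Y_0$. Under $P^\perp$ we may write $Y_0=q(X,U)$, with $U$ uniform and independent of $(X,Y_1)$.

Given $(\eta,s)$ as in (4), put $s_u(x)=s(x,q(x,u))$. This function is $2\eta(1+\ell)$-Lipschitz, and
$$
\mathbb E_{P^\perp}\big[\rho_{\tau(X)}(Y_1-s(Z))\big]=\int_0^1\mathbb E\big[\rho_{\tau(X)}(Y_1-s_u(X))\big]\,du .
$$
The integrand depends only on the law of $(X,Y_1)$, so it is the same under $P'$. Choose $u$ at which it does not exceed its average. Then the pair $(\eta(1+\ell),s_u)$ has no greater cost in (4) for $(P',\varepsilon)$ than $(\eta,s)$ has for $(P^\perp,(1+\ell)\varepsilon)$. ∎

### A.4 Proofs for Section 5

We treat both kinds of data together. Write $z=(x,v)$, where $v=y_0$ for a survey. For a census, $v$ is a constant, $\lambda$ is replaced by a point mass, and $g$ is replaced by $p$. Fix $M$ such that $|T|,|b(Z)|\le M$ almost surely under every coupling. We use versions for which $g$ vanishes outside a bounded set and the conditional laws of $T$ are supported in $[-M,M]$.

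Let $r$ be the signed distance to $\Gamma$, positive on $G$, and let $n$ be the inward unit normal. Since $\Gamma$ is $C^2$, normal coordinates are available near any bounded part of it (Gilbarg and Trudinger, 2001, Section 14.6). That is, there are $t_0>0$ and a compact $\Gamma_0\subseteq\Gamma$ such that $(\xi,t)\mapsto\xi+tn(\xi)$ is injective on $\Gamma_0\times[-t_0,t_0]$ and covers $\{p>0,\ |r|\le t_0\}$. On this domain $r(\xi+tn(\xi))=t$, and the Jacobian $J$ is positive and continuous with $J(\xi,0)=1$.

For $\omega=(\xi,v)$, let $d\omega=d\xi\,d\lambda(v)$, which is a finite measure. Define
$$
z(\omega,t)=(\xi+tn(\xi),v),\qquad
\mu_{\omega,t}=J(\xi,t)\,g(z(\omega,t))\cdot\mathrm{Law}\big(T\mid Z=z(\omega,t)\big).
$$
The measures $\mu_{\omega,t}$ have uniformly bounded mass, and for $f\ge0$,
$$
\mathbb E_P\big[f(Z,T)\,\mathbb I[|r(X)|\le t_0]\big]=\int\!\!\int_{-t_0}^{t_0}\!\int f(z(\omega,t),y)\,\mu_{\omega,t}(dy)\,dt\,d\omega. \tag{9}
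$$

We use the continuity in Assumption 5.1 only through two consequences:
$$
\mu_{\omega,t}\to\mu_{\omega,0}\ \text{ weakly as } t\to0,\ \text{ for almost every }\omega; \tag{10}
$$
$$
\mathbb E_P\big[|\delta(X)|\,\mathbb I[|r(X)|\le w]\big]=o(w)\quad\text{as } w\downarrow0. \tag{11}
$$
For a survey, (10) is immediate. For a census, it follows by integrating out $y_0$ and using dominated convergence. The same argument shows that $p\delta$ is continuous at almost every point of $\Gamma$. It vanishes at these points, being almost everywhere nonnegative on $G$ and nonpositive off $G$. Dominated convergence in (9) then gives (11).

For a bounded function $m$ of $z$, let
$$
\Sigma(m)=\iint\big(y-m(z(\omega,0))\big)^2\mu_{\omega,0}(dy)\,d\omega .
$$
This is minimized by the conditional mean of $T$. The minimum, denoted by $\Sigma$, is $\Sigma_{\mathrm C}$ for a census and $\Sigma_{\mathrm S}$ for a survey. Bounded Lipschitz functions are dense in $L^2$ of any finite Borel measure on a Euclidean space. So $\Sigma$ is also the infimum of $\Sigma(m)$ over Lipschitz $m$ with $|m|\le M$.

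The first lemma constructs the policymaker's response to the data.

**Lemma A.1.** *Let $m$ be Lipschitz with $|m|\le M$, and let $\gamma>0$. For all sufficiently small $\varepsilon$ and every $\nu$ with $\varepsilon_0\le\varepsilon$, there are a policy and an admissible triple such that $s-m$ depends only on $x$ and*
$$
D(\tau,\eta,\phi)\ge \mathrm W^*-\big(\sqrt{\Sigma(m)}+\gamma\big)\sqrt\varepsilon .
$$

**Proof.** Let $\ell=\mathrm{Lip}(m)$, and let $\chi$ be the projection of $\mathbb R$ onto $[-2M,2M]$. Fix $\kappa,A>0$, and put $H=\kappa/\sqrt\varepsilon$ and $w=A\sqrt\varepsilon$. For $|a|\le w$ define
$$
\tau_a(x)=\mathbb I[r(x)>a],\qquad s_a(z)=m(z)+\chi\big(2H(r(x)-a)\big).
$$
Take $\phi_0=-\phi_1=s_a/2$ and $\eta=H+\ell/2$. This triple is admissible for small $\varepsilon$, and $\eta\varepsilon=\kappa\sqrt\varepsilon+O(\varepsilon)$. We bound the other three terms in (3).

*Welfare.* By (11), $\mathrm W^*-\mathrm W(\tau_a;P)=o(\sqrt\varepsilon)$ uniformly over $|a|\le w$.

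*Prediction error.* Put $u=2H(r(x)-a)$. Since $|T-m(Z)|\le2M$, the prediction loss vanishes when $|u|\ge2M$. For small $\varepsilon$, (9) shows that its expectation is
$$
\frac1{2H}\int\!\!\int_{-2M}^{2M}\!\int\rho_{\mathbb I[u>0]}\big(y-m(z(\omega,t))-u\big)\,\mu_{\omega,t}(dy)\,du\,d\omega,
\qquad t=a+\frac u{2H}.
$$
For $|e|\le2M$ we have $\int_{-2M}^{2M}\rho_{\mathbb I[u>0]}(e-u)\,du=e^2/2$. By (10) and dominated convergence, the expectation is $(\Sigma(m)+o(1))/(4H)$. This holds along every choice of $a=a(\varepsilon)\in[-w,w]$, and hence uniformly in $a$.

*Observed shift.* In (3) we have
$$
\psi_a=\big(\tfrac12-\tau_a\big)m-(1-\tau_a)b-\tfrac12\big|\chi(2H(r-a))\big| .
$$
Let bars denote averages over $a\in[-w,w]$. Averaging a function with values in $[0,B]$ over a moving window of length $2w$ produces a $B/(2w)$-Lipschitz function. As $r$ is 1-Lipschitz, $\bar\tau$ is $1/(2w)$-Lipschitz, and the average of the last term is $M/(2w)$-Lipschitz. Whenever $|b(z)|\le M$, it follows that
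$$
|\bar\psi(z)-\bar\psi(\tilde z)|\le\Big(\frac{3M}{2w}+\frac\ell2+1\Big)|z-\tilde z|\qquad\text{for all }\tilde z .
$$
Integrate this under an optimal coupling of $P_Z$ and $\nu$. Some $a$ does at least as well as the average, and so satisfies
$$
\int\psi_a\,d(P_Z-\nu)\ge-\frac{3M}{2A}\sqrt\varepsilon-\Big(\frac\ell2+1\Big)\varepsilon .
$$

For this $a$, uniformly in $\nu$,
$$
\mathrm W^*-D\le\Big(\kappa+\frac{\Sigma(m)}{4\kappa}+\frac{3M}{2A}+o(1)\Big)\sqrt\varepsilon .
$$
The infimum of $\kappa+\Sigma(m)/(4\kappa)$ is $\sqrt{\Sigma(m)}$. Choose $\kappa$ nearly optimal and $A$ large. ∎

The second lemma shows that no policy can do better.

**Lemma A.2.** *Let $\tau_j$ be policies with $\mathrm W(\tau_j;P)\to \mathrm W^*$. Let $s_j$ be $2\eta_j$-Lipschitz, and suppose $R_j:=\mathbb E_P[\rho_{\tau_j(X)}(T-s_j(Z))]\to0$. Then $\liminf_j\eta_jR_j\ge\Sigma/4$.*

**Proof.** Pass to a subsequence attaining the limit inferior. Define
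$$
k_i(\omega,t,u)=\int\rho_i(y-u)\,\mu_{\omega,t}(dy),\qquad k=\min\{k_0,k_1\}.
$$
As functions of $u$, $k_1$ is nonincreasing, $k_0$ is nondecreasing, and both are Lipschitz uniformly in $(\omega,t)$. Write $\tau_j(t)$ and $s_j(t)$ for values along the line $z(\omega,t)$, and put
$$
R_j(\omega)=\int_{-t_0}^{t_0}k_{\tau_j(t)}(\omega,t,s_j(t))\,dt .
$$
By (9), $\int R_j(\omega)\,d\omega\le R_j\to0$. Also,
$$
\mathrm W^*-\mathrm W(\tau_j;P)=\mathbb E_P\big[|\delta(X)|\,\mathbb I[\tau_j(X)\ne\mathbb I[X\in G]]\big],
$$
and $\delta(X)\ne0$ almost surely. So $\tau_j(X)\to\mathbb I[X\in G]$ in probability. Along a further subsequence, for almost every $(\omega,t)$ with $\mu_{\omega,t}\ne0$,
$$
\tau_j(t)=\mathbb I[t>0]\ \text{ eventually},\qquad k_{\tau_j(t)}(\omega,t,s_j(t))\to0. \tag{12}
$$

Fix an $\omega$ for which (10) holds and (12) holds for almost every $t$ with $\mu_{\omega,t}\neq0$. The set $\{u:k(\omega,0,u)>0\}$ is an open interval. If it is empty, inequality (13) below is trivial. Otherwise take $[\alpha,\beta]$ inside it and $\gamma\in(0,1)$. By (10) and the uniform Lipschitz property, there is $t_1>0$ such that
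$$
k(\omega,t,u)\ge(1-\gamma)k(\omega,0,u)>0\qquad\text{for }|t|\le t_1,\ u\in[\alpha,\beta].
$$

Choose $t_-\in(-t_1,0)$ and $t_+\in(0,t_1)$ at which (12) holds. For $u\le\beta$ we have $k_1(\omega,t_+,u)\ge k_1(\omega,t_+,\beta)>0$. So (12) forces $s_j(t_+)>\beta$ eventually. Likewise $s_j(t_-)<\alpha$ eventually. Thus $s_j$ traverses $[\alpha,\beta]$, at speed at most $2\eta_j$. A change of variables gives
$$
2\eta_jR_j(\omega)\ge(1-\gamma)\int_{t_-}^{t_+}k(\omega,0,s_j(t))\,\mathbb I[\alpha\le s_j(t)\le\beta]\,|s_j'(t)|\,dt
\ge(1-\gamma)\int_\alpha^\beta k(\omega,0,u)\,du .
$$
Since $\gamma$ and $[\alpha,\beta]$ were arbitrary,
$$
\liminf_j2\eta_jR_j(\omega)\ge\int k(\omega,0,u)\,du=\frac12\int(y-m_\omega)^2\mu_{\omega,0}(dy), \tag{13}
$$
where $m_\omega$ is the conditional mean of $T$ at $z(\omega,0)$. The equality holds because $k=k_1$ for $u\ge m_\omega$ and $k=k_0$ for $u\le m_\omega$. Integrate over $\omega$ and apply Fatou's lemma. ∎

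**Proof of Proposition 5.1.** Let $V$ denote $V_{\mathrm C}$ or $V_{\mathrm S}$, and let $V^0(\varepsilon)=\sup_\tau\mathrm{RW}_{P_Z}(\tau;P,\varepsilon)$. Then $V\le V^0\le \mathrm W^*$. Lemma A.1 and part 1 of Proposition 2.1 give
$$
\limsup_{\varepsilon\downarrow0}\frac{\mathrm W^*-V(\varepsilon)}{\sqrt\varepsilon}\le\sqrt\Sigma .
$$

It remains to prove the matching lower bound for $\mathrm W^*-V^0$, and we may assume $\Sigma>0$. Let $\varepsilon_j\downarrow0$, and choose $\tau_j$ attaining $V^0(\varepsilon_j)$ to within $\varepsilon_j$. Since $\mathrm{RW}_{P_Z}\le\mathrm W$, we have $\mathrm W(\tau_j;P)\to\mathrm W^*$. As $\Sigma>0$ implies $P(X\in G)>0$, the policies $\tau_j$ eventually treat a positive mass, and (4) applies.

Choose $(\eta_j,s_j)$ attaining the infimum in (4) to within $\varepsilon_j$. Then
$$
\mathrm W^*-V^0(\varepsilon_j)+2\varepsilon_j\ge R_j+\eta_j\varepsilon_j\ge2\sqrt{\eta_jR_j\varepsilon_j}.
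$$
The left side tends to zero, so $R_j\to0$. Lemma A.2 now gives
$$
\liminf_j\frac{\mathrm W^*-V^0(\varepsilon_j)}{\sqrt{\varepsilon_j}}\ge\sqrt\Sigma .
$$

Finally, (5) and (6) show that $V_{\mathrm N}(\varepsilon)$ is within $\varepsilon$ of the census value $V^0(2\varepsilon)$. This gives the first limit. ∎

**Proof of Proposition 5.2.** We first check that the preceding proof applies to $P^-$ for a census and to $P^\perp$ for a survey. Only (10) depends on the coupling.

At almost every $\xi$ with $p(\xi)>0$, the conditional laws of $Y_0$ and $Y_1$ given $X=x$ are weakly continuous in $x$. This gives (10) for $P^\perp$. It also implies that their quantile functions converge almost everywhere. Under $P^-$, the conditional law of $\Delta$ is that of $F_1^{-1}(U\mid x)-F_0^{-1}(1-U\mid x)$, where $F_k(\cdot\mid x)$ is the conditional distribution function of $Y_k$ and $U$ is uniform. So (10) holds for $P^-$ too. Where $p(\xi)=0$, the masses tend to zero for almost every $\omega$, and (10) is trivial.

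*No data.* By (2), $\underline V_{\mathrm N}$ is the value $V_{\mathrm N}$ computed under $P^-$.

*Census.* The value $\underline V_{\mathrm C}$ is at most $V_{\mathrm C}$ computed under $P^-$. For the reverse bound, apply Lemma A.1 to $P^-$. The functions $\rho_i$ are convex, so (3) is at least as large under every $P'\in\mathcal P$ as under $P^-$. The policy supplied by the lemma therefore has the stated guarantee under all couplings.

*Survey.* The value $\underline V_{\mathrm S}$ is at most $V_{\mathrm S}$ computed under $P^\perp$, for which $\Sigma_{\mathrm S}=\Sigma_1$. Under $P^\perp$, the conditional mean of $T$ depends only on $x$. We may thus apply Lemma A.1 with functions $m$ of $x$ alone for which $\Sigma(m)$ approaches $\Sigma_1$. Then $s$ also depends only on $x$, so (3) takes the same value for every $P'\in\mathcal P$. The guarantee again holds under all couplings. ∎
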